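# TIME AND MEMORY BOUNDS FOR THE CONSTRUCTION OF $\mathcal{B}$-ESSENTIAL GRAPHS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The *$\mathcal{B}$-essential graph* represents the chain graphs that are Markov equivalent to a given one and consistent with a *labelled block ordering* $\mathcal{B}$; *essential graphs* and *largest chain graphs* are special cases. La Rocca and Roverato showed how to construct it by processing each meta-arrow once. In this paper, we determine how often the input must be read when it is read-only, the output is write-only and the working memory has $S$ bits. The input consists of sorted lists of adjacencies, chain components and their parents. For chain graphs with at most $M$ vertices and edges, and at most $w$ tails per meta-arrow, the optimal worst-case number of reads is $M\min\{w,\sqrt{M/S}\}$ up to logarithmic factors, for $S$ ranging from order $\log^2M$ to $M$. The lower bound is unconditional and covers randomised algorithms. For polylogarithmic memory, of order at least $\log^2M$, we also determine the worst-case running time for every $\mathcal{B}$, again up to logarithmic factors. With such memory, essential graphs take nearly linear time, whereas largest chain graphs take time of about $M^{3/2}$.

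## 1 INTRODUCTION

A chain graph (CG) specifies a statistical model through a Markov property, which in this paper is the LWF property. Since different graphs may specify the same model, structural learning benefits from a canonical representative of each equivalence class. The usual choices are the *largest chain graph* of Frydenberg (1990) and, for directed acyclic graphs (DAGs), the *essential graph* of Andersson *et al.* (1997). Roverato and La Rocca (2004) obtained both as instances of the *$\mathcal{B}$-essential graph*, where $\mathcal{B}$ is an ordered partition of the variables whose blocks are declared to be undirected, directed or unconstrained.

These representatives can be built by merging *meta-arrows*, that is, sets of arrows joining two chain components; see Roverato (2005). La Rocca and Roverato, henceforth LR, proved that one test per meta-arrow suffices after a suitable topological sorting. Their procedure updates a copy of the graph, and the earlier procedure of Chickering (1995) for DAGs likewise sorts the edges and keeps a label on each. However, a single test may involve many edges, and the same edge may be involved in many tests. It is therefore natural to ask whether each *edge* can be processed only a few times, and how much memory this takes.

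The closest hardness results are reductions. Wienöbst *et al.* (2025) related moralisation and latent projection to Boolean matrix multiplication. Kratsch and Spinrad (2006) reduced triangle detection to counting simplicial vertices, a task that resembles the testing of meta-arrows. Unconditional bounds can instead be sought by the method of Borodin and Cook (1982), which was applied to Boolean matrix products by Abrahamson (1990), Klauck *et al.* (2007) and Beame *et al.* (2024). The last authors proved that $n\times n$ products take time $\Omega(n^3/\sqrt S)$ with memory $S$, if the outputs follow a fixed schedule. These bounds do not transfer directly to our problem, because a product has $n^2$ bits, whereas a graph and one bit per chain component determine the $\mathcal{B}$-essential graph. We know of no earlier unconditional superlinear bound for constructing any of the above representatives.

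In this paper, the input is read-only and consists of sorted lists describing the graph and its chain components, while the output is write-only. Let $M$ be the number of vertices and edges, and let $w$ bound the number of tails of a meta-arrow. We prove that, with $S$ bits of memory, $\log_2M\le S\le M$, the construction of largest CGs needs $\Omega(M\min\{w,\sqrt{M/S}\})$ reads in the worst case. We give an algorithm that attains this bound, up to logarithmic factors, once $S$ is of order $\log^2M$. The algorithm performs no topological sorting, and it finds the essential graph of a DAG in nearly linear time with $O(\log^2M)$ bits. Thus two problems that LR solve by one procedure have provably different costs when memory is scarce. We also find the worst-case cost, with polylogarithmic memory, of every intermediate choice of $\mathcal{B}$.

Section 2 recalls $\mathcal{B}$-essential graphs and fixes the model of computation. Section 3 presents the algorithm, and Section 4 proves the lower bounds.

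## 2 $\mathcal{B}$-ESSENTIAL GRAPHS AND BOUNDED MEMORY

In this section we collect the definitions and the one result on $\mathcal{B}$-essential graphs that we need. Standard graphical terminology follows Cowell *et al.* (1999).

Throughout, $\mathcal{G}$ is a CG on $V=\{1,\dots,n\}$ with $m$ edges, and $M=n+m$ is its *size*. "Component" means chain component, and $P_T=\mathrm{pa}_{\mathcal G}(T)$ is the parent set of a component $T$, so that $\sum_T|P_T|\le m$. The *meta-arrow* $A\rightrightarrows D$ is the set of arrows from a component $A$ to a component $D$, when this set is nonempty. *Merging* it turns these arrows into lines. The *width* of $\mathcal{G}$ is the least $w\ge1$ such that $|P_D\cap A|\le w$ for every meta-arrow $A\rightrightarrows D$. Every DAG has width one.

**Definition 1.** A *labelled block ordering* $\mathcal{B}=(V_i^{\ell_i})_{i=1}^k$ is an ordered partition of $V$ with labels $\ell_i\in\{u,d,g\}$. A CG is a *$\mathcal{B}$-CG* if its edges between blocks are arrows towards the later block, each $u$-block induces an undirected graph, and each $d$-block induces a DAG.

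*Weak* $\mathcal{B}$-consistency allows a $d$-block to induce a CG with decomposable components, provided that no induced subgraph $\alpha\to\gamma-\delta$ has its line in that block. The *$\mathcal{B}$-essential graph* $\mathcal{G}^{\mathcal B}$ of a $\mathcal{B}$-CG $\mathcal G$ is the smallest weakly $\mathcal{B}$-consistent CG larger than all $\mathcal{B}$-CGs equivalent to $\mathcal G$. The choices $\mathcal{B}=(V^d)$ and $\mathcal{B}=(V^g)$ give the essential graph and the largest CG, respectively.

**Definition 2.** A meta-arrow $A\rightrightarrows D$ of a weakly $\mathcal{B}$-consistent CG $\mathcal H$ is *$\mathcal{B}$-insubstantial* if:

(a) $A$ and $D$ lie in the same block;

(b) $\mathrm{pa}_{\mathcal H}(D)\cap A$ is complete;

(c) $\mathrm{pa}_{\mathcal H}(D)\setminus A\subseteq\mathrm{pa}_{\mathcal H}(\alpha)$ for every $\alpha\in\mathrm{pa}_{\mathcal H}(D)\cap A$;

(d) when that block has label $d$, the inclusions in (c) are equalities.

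We use the following result of Roverato and La Rocca (2004), recalled in Section 2 of LR. If $\mathcal{B}$-insubstantial meta-arrows are successively merged, starting from a $\mathcal{B}$-CG $\mathcal G$, then every graph obtained is a weakly $\mathcal{B}$-consistent CG equivalent to $\mathcal G$, and the graph reached when none is left is $\mathcal{G}^{\mathcal B}$.

We number the vertices block by block, and put

$$n_i=|V_i|,\qquad N_i=n_1+\dots+n_i,\qquad \Phi(\mathcal B)=\sum_{i:\,\ell_i=g}n_i^2N_i .$$

The input occupies read-only cells of $O(\log n)$ bits, with random access. For each vertex it gives the block, the label, the component, and sorted lists of parents, children and neighbours. For each component $T$ it gives sorted lists of the elements of $T$, of $P_T$ and of

$$Q_T=\{(\alpha,D): D\text{ is a component and }\alpha\in T\cap P_D\}.$$

The lengths and addresses of the lists are included. For a DAG, this amounts to $\mathcal B$ and the sorted lists of parents and children.

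An algorithm writes the edges of $\mathcal{G}^{\mathcal B}$ one at a time, in any order, and cannot read them back. It has *memory $S$* if it has at most $2^S$ internal configurations. Our upper bounds hold on a deterministic random access machine with words of $O(\log n)$ bits. Our lower bounds allow arbitrary transitions between configurations, fresh coin tosses at every step, and an error probability of $1/3$ on each input. They concern the expected cost on the worst input. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log M$.

## 3 $\mathcal{B}$-ESSENTIAL GRAPH CONSTRUCTION WITH BOUNDED MEMORY

In this section, we replace the topological ordering of LR with a forest that can be recognised locally. We then show how to visit this forest, and how to share reads among the tests to be performed along the way.

### 3.1 A FOREST OF CHAIN COMPONENTS

Say that $\alpha$ *beats* $\gamma$ if $\gamma\to\alpha\in\mathcal G$, or if $\alpha$ and $\gamma$ lie in the same component and $\alpha>\gamma$. Two vertices cannot beat each other. Hence at most one vertex of $P_T$ beats all the others. When it exists we call it the *leader* of $T$, denote its component by $\sigma(T)$, and put $X_T=P_T\cap\sigma(T)$. In that case

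$$P_T\setminus\sigma(T)\subseteq P_{\sigma(T)}. \tag{1}$$

Since $\sigma(T)\rightrightarrows T$, the map $\sigma$ is the parent map of a forest $\mathcal F$ on the components.

A component $T$ is a *candidate* if it has a leader and $\sigma(T)$ lies in the block of $T$. A candidate is *linked* if every vertex of $X_T$ is adjacent to every other vertex of $P_T$. There are no candidates in $u$-blocks. Proceeding from the roots of $\mathcal F$, define

$$\rho(T)=\begin{cases}\rho(\sigma(T))&\text{if $T$ is linked and lies in a $g$-block,}\\ \rho(\sigma(T))&\text{if $T$ is linked, lies in a $d$-block and }P_{\rho(\sigma(T))}\subseteq P_T,\\ T&\text{otherwise.}\end{cases}\tag{2}$$

The next lemma recasts the one-pass argument of LR. The leader plays the part of the highest-ordered parent in Chickering (1995).

**Lemma 1.** *An arrow $\alpha\to\delta$ of a $\mathcal{B}$-CG $\mathcal G$, with $\delta$ in the component $T$, is an arrow of $\mathcal{G}^{\mathcal B}$ if $\alpha\in P_{\rho(T)}$, and a line otherwise.*

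*Proof.* Start from $\mathcal H=\mathcal G$ and take the components of $\mathcal G$ in a topological order. At its turn, $T$ is still a component of $\mathcal H$. If some meta-arrow $A\rightrightarrows T$ of $\mathcal H$ is $\mathcal{B}$-insubstantial, merge it, and in either case move to the next component. Every component $A$ of $\mathcal H$ is a union of components of $\mathcal G$. Writing $R$ for the first of these, we have:

(i) $\mathrm{pa}_{\mathcal H}(A)=P_R$;

(ii) for each component $U\subseteq A$ of $\mathcal G$, every vertex of $P_U\cap A$ is adjacent to every other vertex of $P_U$;

(iii) if $A$ lies in a $d$-block, then $\mathrm{pa}_{\mathcal H}(\alpha)=P_R$ for all $\alpha\in A$.

Indeed, these statements hold initially. Merging $A\rightrightarrows T$ preserves (i) by (c), and (iii) by (d). It gives (ii) for $U=T$ by (b) and (c), and preserves (ii) for earlier $U$, which have no parents in $T$.

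We claim that, at the turn of $T$, a meta-arrow $A\rightrightarrows T$ satisfies (a)–(c) if and only if $T$ is linked and $\sigma(T)\subseteq A$.

Assume (a)–(c), and let $U$ be the last component of $\mathcal G$ meeting $P_T$. By (c) and (i), the vertices of $P_T\setminus A$ belong to $P_R$ and so precede all of $A$. Hence $U\subseteq A$. By (b) and (c), each vertex of $P_T\cap U$ is adjacent to the rest of $P_T$, and its edges with $P_T\setminus U$ point into $U$. Thus the largest vertex of $P_T\cap U$ is the leader, $U=\sigma(T)$, and $T$ is linked.

Conversely, let $T$ be linked with $U=\sigma(T)\subseteq A$. Then (a) holds. Every $\alpha\in P_T\cap A$ is adjacent to the rest of $P_T$. This is given if $\alpha\in U$. Otherwise $\alpha$ is adjacent to $X_T$ because $T$ is linked, and to the rest of $P_T\setminus U$ by (1) and (ii). This proves (b). Each $\gamma\in P_T\setminus A$ sends an arrow to the leader, which is in $A$. Since $\mathcal H$ is a CG, the edge between $\gamma$ and $\alpha$ also points into $A$. This proves (c) and the claim.

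Given (a)–(c) in a $d$-block, (iii) shows that (d) is equivalent to $P_R\subseteq P_T$. By induction, therefore, $\rho(T)$ is the first component of $\mathcal G$ inside the component of the final graph $\mathcal H^*$ that contains $T$.

Suppose that $\mathcal H^*$ has a $\mathcal{B}$-insubstantial meta-arrow $A^*\rightrightarrows D^*$. Let $T$ be the first component of $\mathcal G$ in $D^*$, so that $\mathrm{pa}_{\mathcal H^*}(D^*)=P_T$. Just before the turn of $T$, the part $A$ of $A^*$ preceding $T$ was a component of $\mathcal H$. Moreover $P_T\cap A=P_T\cap A^*$, and the parents of the vertices of $A$ did not change afterwards. So $A\rightrightarrows T$ was $\mathcal{B}$-insubstantial, and $T$ was merged with an earlier component, a contradiction. Hence $\mathcal H^*=\mathcal{G}^{\mathcal B}$, and the lemma follows from (i). ∎

### 3.2 VISITING THE FOREST

We cannot afford to store $\mathcal F$, or even one of its paths. We recognise its edges by a tournament, and keep the stack short by the heavy-child device of Sleator and Tarjan (1983).

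**Lemma 2.** *The components can be visited, each after its parent in $\mathcal F$, in time $\tilde O(M)$ with $O(\log^2n)$ bits. The order depends only on the input. If a word is attached to each component at its visit, then the word attached to $\sigma(T)$ is available at the visit of $T$.*

*Proof.* A *comparison*, which decides whether one vertex beats another, takes time $O(\log n)$ by binary search. The leader of $T$ can be found in time $\tilde O(1+|P_T|)$: scan $P_T$, replace the current vertex whenever the next one beats it, and verify the survivor. In particular, the roots of $\mathcal F$ can be enumerated in time $\tilde O(M)$.

To test whether a *given* $\alpha\in P_T$ is the leader, cut the list $P_T$ into consecutive segments of length $2^j$, the last possibly shorter. For $j=1,\dots,\lceil\log_2|P_T|\rceil$, check that $\alpha$ beats the rest of its segment, stopping at the first failure. Let $\kappa(\alpha,T)$ be one plus the number of comparisons made. A segment is checked on behalf of at most two vertices, the winners of its halves. Hence $\sum_{\alpha}\kappa(\alpha,T)=O(|P_T|\log n)$.

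Give each component $A$ the weight

$$\mu(A)=1+|P_A|+\sum_{(\alpha,T)\in Q_A}\kappa(\alpha,T),$$

and let $W(A)$ be the total weight of its subtree. The weights $\mu(A)$ sum to $\tilde O(M)$. The children of $A$ are enumerated in time $\tilde O(\mu(A))$ by testing the entries of $Q_A$. From a child $T$ we can return to its entry in $Q_A$ by recomputing its leader and using binary search. Therefore the subtree of $A$ can be walked with $O(1)$ words, counting weight as it is met. For any $\beta\ge1$, a truncated walk finds $W(A)$, or reports that $W(A)>\beta$, in time $\tilde O(\min\{W(A),\beta\})$.

To find a child of $A$ with largest $W$, run truncated walks from all its children for $\beta=1,2,4,\dots$, until at most one child exceeds $\beta$. That child is a heaviest one; if there is none, the last round has found all the weights. Call the selected child *heavy* and the others *light*. The final $\beta$ is either 1 or less than twice $W(T)$ for some light child $T$. The search thus costs

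$$\tilde O\Big(\mu(A)+\sum_{T\text{ light child of }A}W(T)\Big).$$

A light child $T$ has $W(T)\le W(A)/2$, so a path from a root contains $O(\log n)$ light children. These costs consequently sum to $\tilde O(M)$.

Now traverse $\mathcal F$ depth first, taking the heavy child last. The stack frame of $A$ holds $A$, its attached word, its heavy child and a position in $Q_A$. On entering the heavy child, pass the word on and discard the frame. At most $O(\log n)$ frames are present at any time. ∎

### 3.3 ALGORITHM FOR THE CONSTRUCTION OF $\mathcal{G}^{\mathcal B}$

It remains to decide which candidates are linked. The *direct test* checks the pairs of distinct vertices in $X_T\times P_T$ until a nonadjacent pair is found. The number of successful checks is at most

$$\min\{|X_T||P_T|,\,2m\}\le |P_T|\min\{w,\sqrt{2m}\}. \tag{3}$$

To use more memory, fix an integer $s$ with $1\le s\le M$, and put $t=\lceil\sqrt{M/s}\,\rceil$, so that $M\le t^2s\le4M$. Call a candidate *wide* if $|X_T|>t$. The next lemma uses the degree threshold and the idea of blocking from the triangle enumeration algorithm of Pagh and Silvestri (2014). Since we cannot rearrange the input, the blocks are formed as it is read.

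**Lemma 3.** *Consider a batch of at most $s$ wide candidates, whose parent sets have total size $\pi$. The linked ones can be identified with $O(s)$ words, $\tilde O(M+t\pi)$ reads and time $\tilde O(M+t\pi+\pi\min\{w,\sqrt M\})$.*

*Proof.* If $T$ is wide and linked, each vertex of $X_T$ has degree greater than $t$, being adjacent to the rest of $P_T$ and to a vertex of $T$. First reject the candidates that violate this condition. There are at most $2m/(ts)\le2t$ vertices of degree greater than $ts$. Check those in $X_T$ directly against $P_T$, at a total cost of $\tilde O(t\pi)$. We are left with the *medium* vertices, whose degrees lie in $(t,ts]$.

Scan $V$ and cut it into intervals $I$, closing an interval as soon as the degrees of its medium vertices sum to at least $ts$. There are at most $2t+1$ intervals. In each, the medium vertices have total degree below $2ts$, and hence number fewer than $2s$.

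For the current $I$, store its medium vertices and merge their sorted lists with a heap. This generates the adjacent pairs $(\alpha,\gamma)$, with $\alpha$ medium in $I$, in increasing order of $\gamma$. Cut $V$ into intervals $J$ of values of $\gamma$, closing an interval after the first value at which it has accumulated at least $s$ pairs. There are at most $2t+1$ such intervals, each with fewer than $3s$ pairs.

Keep the pairs of the current $(I,J)$ in a search tree. For each $T$ not yet rejected, locate $P_T\cap I$ and $P_T\cap J$ by binary search, and load the medium vertices of $X_T\cap I$. Then read $P_T\cap J$, look up the required pairs in the tree, and reject $T$ at the first missing pair. Every required pair with a medium first vertex belongs to exactly one $(I,J)$, so the survivors are precisely the linked candidates.

Generating the intervals and pairs costs $\tilde O(M)$. A triple $(I,J,T)$ costs $\tilde O(1+|P_T\cap I|+|P_T\cap J|)$ reads, and these costs sum to $\tilde O(t^2s+t\pi)$. The successful look-ups for each $T$ are bounded by (3). ∎

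**Algorithm 1** Construction of $\mathcal{G}^{\mathcal B}$ with bounded memory

```
Input: a B-CG G and an integer s, 1 ≤ s ≤ M
Output: the edges of the B-essential graph of G

write all lines of G
for each component T, in the order of Lemma 2, do
    if T is a candidate and is not wide then
        apply the direct test to T
    else if T is wide and is not in the current batch then
        form a new batch from T and up to s−1 next wide candidates
        test the batch as in Lemma 3
    end if
    compute ρ(T) from (2) and attach it to T
    for each arrow α → δ with δ in T do
        write α → δ if α is a parent of ρ(T), and α — δ otherwise
    end for
end for
```

**Theorem 1.** *For every $\mathcal{B}$-CG of size $M$ and width $w$, Algorithm 1 writes $\mathcal{G}^{\mathcal B}$ using $O(s\log n+\log^2n)$ bits, $\tilde O(M\min\{w,\sqrt{M/s}\})$ reads and time $\tilde O(M\min\{w,\sqrt M\})$. If the direct test is instead applied to all candidates, it uses $O(\log^2n)$ bits and time $\tilde O(M+\Phi(\mathcal B))$.*

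*Proof.* Correctness follows from Lemmas 1–3. The batches are supplied by a second copy of the traversal, which runs ahead of the first and is never restarted. The inclusion in (2) is checked in time $\tilde O(1+|P_T|)$ by first comparing the lengths of the two lists. Thus everything except the tests takes time $\tilde O(M)$.

The direct tests cost $\tilde O(M\min\{w,t\})$. If $w\le t$ there are no wide candidates. Otherwise there are at most $m/t$ of them, forming at most $m/(ts)+1\le t+1$ batches. By Lemma 3, the batches take $\tilde O(tM)$ reads and time $\tilde O(M\min\{w,\sqrt M\})$.

If all tests are direct, they cost $\tilde O(\sum_T|X_T||P_T|)$, the sum being over candidates. In $d$-blocks $|X_T|=1$, so these blocks contribute at most $m$ to the sum. A $g$-block $V_i$ has at most $n_i$ candidates, each with $|X_T|\le n_i$ and $|P_T|\le N_i$. ∎

## 4 LOWER BOUNDS

In this section, we first bound the cost of finding which of many rectangles in a binary matrix contain only zeros. We then make each rectangle into a meta-arrow. The scheme is that of Borodin and Cook (1982), and the use of a random set system tuned to $S$ follows the treatment of Boolean matrix-vector products by Klauck *et al.* (2007). Our sets must be rectangles, because this lets $a+b$ arrows enforce a condition on $ab$ entries.

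### 4.1 ZERO RECTANGLES

An *$a\times b$ rectangle* is the product of a set of $a$ rows and a set of $b$ columns.

**Lemma 4.** *Let $q\ge1$ and $b\ge a\ge256$ be integers. In a $qa\times qb$ matrix there is a list of $aq^2$ rectangles of size $a\times b$, any $q^2$ of which cover at least a quarter of the entries.*

*Proof.* Put $K=q^2ab$. Split the rows into $a$ groups of size $q$, and the columns into $b$ groups of size $q$. Form each rectangle by choosing one element from every group, all choices being uniform and independent.

Fix $q^2$ positions in the list and expose their rectangles in order. Call a rectangle *stale* if the union $U$ of those exposed before it has fewer than $K/4$ entries and contains at least half of it. Given $U$, the fraction $f$ of the new rectangle lying in $U$ has mean $|U|/K$. Changing one row changes $f$ by at most $1/a$, and changing one column changes it by at most $1/b$. The inequality of McDiarmid (1989) states that $\Pr(f\ge\mathbb Ef+\varepsilon)\le\exp(-2\varepsilon^2/\sum c_i^2)$ when $f$ is a function of independent variables, the $i$th of which can change it by at most $c_i$. Hence, whatever the past, the rectangle is stale with probability at most

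$$\exp\Big(-\frac{2(1/4)^2}{1/a+1/b}\Big)\le e^{-a/16}.$$

If the $q^2$ rectangles cover fewer than $K/4$ entries, each one that is not stale adds more than $ab/2$ entries to the union. More than $q^2/2$ of them must then be stale, which has probability at most $2^{q^2}e^{-aq^2/32}$. There are at most $(ea)^{q^2}$ choices of positions. So the list fails with probability at most $(2ea\,e^{-a/32})^{q^2}$, which is less than one for $a\ge256$. ∎

**Lemma 5.** *Let $S\ge3$, $q=\lceil14\sqrt S\,\rceil$, $b\ge a\ge256$ and $4q^2\le L\le\min\{aq^2,2^S\}$. Fix $L$ rectangles from Lemma 4. Let the entries of a $qa\times qb$ binary matrix $Z$ be independent, each equal to 1 with probability $p=1/(12ab)$. Suppose that an algorithm with memory $S$ writes, with probability at least $2/3$, exactly the indices of the rectangles on which $Z$ vanishes, in any order and possibly with repetitions. Then its expected number of reads of entries of $Z$ is at least $Lab/192$.*

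*Proof.* Again put $K=q^2ab$. Cut a run into *stages* of $\lfloor K/8\rfloor$ reads, the last possibly having fewer. Call a stage *productive* if it writes at least $q^2$ distinct indices and $Z$ vanishes on the rectangles of the first $q^2$ of them.

Consider a stage started from a fixed configuration. Its coin tosses and the values it reads determine its output. Conditionally on these, the unread entries are still independent with parameter $p$. Any $q^2$ rectangles cover at least $K/4$ entries, of which at least $K/8$ are unread. The stage is therefore productive with probability at most

$$(1-p)^{K/8}\le e^{-q^2/96}.$$

In an actual run, the starting configuration of a stage depends on $Z$. For each $Z$, however, the probability that this stage is productive is at most the sum of the corresponding probabilities over all starting configurations. Averaging over $Z$, the probability that one of the first $L$ stages is productive is at most

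$$L\,2^Se^{-q^2/96}\le4^Se^{-196S/96}<1/6 .$$

The expected number of rectangles containing a 1 is at most $L/12$. By Markov's inequality, this number exceeds $L/2$ with probability at most $1/6$.

With probability at least $1/3$, then, the output is correct, it contains at least $L/2$ distinct indices, and none of the first $L$ stages is productive. Each of those stages then writes fewer than $q^2$ distinct indices. So there are at least $L/(2q^2)$ stages, and at least $L/(2q^2)-1\ge L/(4q^2)$ of them are full. As $\lfloor K/8\rfloor\ge K/16$, such a run makes at least $Lab/64$ reads. ∎

### 4.2 FROM RECTANGLES TO META-ARROWS

Given a binary matrix $Z$ and $L$ rectangles, we build a *gadget* on three sets of vertices, numbered in the following order:

- a *pool*, with two consecutively numbered vertices $\gamma_c,\gamma'_c$ for each column $c$;
- a complete undirected component $A$, with two consecutively numbered vertices $\alpha_r,\alpha'_r$ for each row $r$;
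- singleton components $\tau_1,\dots,\tau_L$.

For each entry $(r,c)$ we insert the arrows

$$\gamma_c\to\alpha_r,\ \ \gamma'_c\to\alpha'_r\quad\text{if }Z_{rc}=0,\qquad\qquad \gamma_c\to\alpha'_r,\ \ \gamma'_c\to\alpha_r\quad\text{if }Z_{rc}=1 .$$

The parents of $\tau_j$ are the $\alpha_r$ and the $\gamma_c$ indexed by the rows and columns of the $j$th rectangle. The primed vertices prevent degrees and list positions from revealing $Z$. Such switches are familiar from lower bounds for sublinear graph algorithms; see Eden and Rosenbaum (2018).

We shall take unions of gadgets, each with its own matrix. Their *cores* $A\cup\{\tau_1,\dots,\tau_L\}$ will be disjoint intervals of $V$, each inside a $g$-block. A pool may overlap other pools and earlier cores.

**Lemma 6.** *Such a union $\mathcal G$ is a $\mathcal{B}$-CG, and each cell of its input representation depends on at most one entry of one matrix. In each gadget, the arrows of $A\rightrightarrows\{\tau_j\}$ are all lines in $\mathcal{G}^{\mathcal B}$ if $Z$ vanishes on the $j$th rectangle, and all arrows otherwise.*

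*Proof.* The components are intervals, and the arrows join distinct components in increasing order. Every line lies inside a $g$-block, and every arrow has its head in one. Hence $\mathcal G$ is a $\mathcal{B}$-CG. The higher endpoint of an edge lies in the core of its gadget, so different gadgets never concern the same pair of vertices.

Every pool vertex is a parent of $A$, whatever $Z$ is. Thus the components, the lists $P_T$ and $Q_T$, and the lengths of all lists are fixed. An entry of $Z$ only selects, in four vertex lists, one of two consecutive numbers at a fixed position. This proves the assertion about cells.

If $Z$ vanishes on the $j$th rectangle, then $A\rightrightarrows\{\tau_j\}$ is $\mathcal{B}$-insubstantial in $\mathcal G$ and may be merged first. If instead $Z_{rc}=1$ for an entry of that rectangle, then $\gamma_c\to\tau_j\leftarrow\alpha_r$ is a minimal complex. Equivalent CGs have the same minimal complexes (Frydenberg (1990)), so $\alpha_r\to\tau_j\in\mathcal{G}^{\mathcal B}$. A line between $A$ and $\tau_j$ would then close a semi-directed cycle. ∎

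Now draw the matrices independently, and run an algorithm for $\mathcal{G}^{\mathcal B}$ with memory $S$. Fix all matrices but one, say $Z$. Cells not depending on $Z$ can be built into the transition rule, and any other read is simulated by reading one entry of $Z$. Interpreting an output line between $A$ and $\tau_j$ as the index $j$, we obtain an algorithm with memory $S$ for the zero rectangles of $Z$. Since no cell depends on two matrices, *the lower bounds on the expected numbers of reads for the individual gadgets add up.*

**Theorem 2.** *Let $M\ge10$, $w\ge1$ and $\log_2M\le S\le M$. Every algorithm with memory $S$ that constructs the largest CG for all CGs of size at most $M$ and width at most $w$ makes*

$$\Omega\big(M\min\{w,\sqrt{M/S}\}\big)$$

*expected reads on some input. The implied constant is absolute.*

*Proof.* Put $q=\lceil14\sqrt S\,\rceil\le15\sqrt S$ and

$$a=b=\min\big\{w,\ \lfloor\sqrt{M/7}\,/q\rfloor\big\}.$$

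Suppose first that $a\ge256$, and let $L=aq^2$. The gadget has $4qa+aq^2\le q^2a^2$ vertices, at most $2q^2a^2$ lines and $4q^2a^2$ arrows. Its size is at most $7q^2a^2\le M$. Its pool vertices are singleton components, so its width is $a\le w$. Since $4q^2\le L\le M\le2^S$, Lemma 5 applies. A disjoint union of $\lfloor M/(7q^2a^2)\rfloor$ gadgets therefore requires, in expectation, at least

$$\frac{M}{14q^2a^2}\cdot\frac{q^2a^3}{192}=\frac{Ma}{2688}$$

reads. This is the stated bound, because $a=\Omega(\min\{w,\sqrt{M/S}\})$.

If $a<256$, the stated bound is $\Omega(M)$. Take $\lfloor M/10\rfloor$ disjoint gadgets, each with a uniformly random $1\times1$ matrix and one rectangle. Each has size 10 and width one. An algorithm that reads the entry of a gadget with probability $\theta$ is correct on that gadget with probability at most $(1+\theta)/2$. Hence $\theta\ge1/3$ for every gadget. ∎

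*Remark.* By Theorem 1, with $s$ proportional to $S/\log M$, this bound is tight up to logarithmic factors whenever $S$ exceeds a suitable constant times $\log^2M$. For polylogarithmic $S$ in this range it is also tight for running time. Without a restriction on width, a worst-case time of $O(M^{3/2-\varepsilon})$, where $0<\varepsilon\le1/2$, requires worst-case memory $\Omega(M^{2\varepsilon})$.

We finally determine the cost of each individual labelled block ordering.

**Theorem 3.** *Let $\mathcal B$ be any labelled block ordering of $n\ge8$ vertices, and let $S\ge\log_2n$. Every algorithm with memory $S$ that constructs $\mathcal{G}^{\mathcal B}$ for all $\mathcal{B}$-CGs takes expected time $\Omega(n^2+\Phi(\mathcal B)/S)$ on some input, with an absolute implied constant. If $S$ is polylogarithmic in $n$ and exceeds a suitable constant times $\log^2n$, the optimal worst-case time is*

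$$\tilde\Theta\Big(n^2+\sum_{i:\,\ell_i=g}n_i^2N_i\Big).$$

*Proof.* Some $\mathcal{B}$-CG has a complete skeleton, and writing its $\mathcal{B}$-essential graph takes time $\Omega(n^2)$. Call a $g$-block *large* if $n_i\ge2^{15}S$. The other $g$-blocks contribute at most $2^{15}\sum_in_iN_i\le2^{15}n^2$ to $\Phi(\mathcal B)/S$, so we may disregard them.

Put $q=\lceil14\sqrt S\,\rceil$ and, for each large block,

$$a_i=\Big\lfloor\frac{n_i}{8q}\Big\rfloor,\qquad b_i=\Big\lfloor\frac{N_i}{4q}\Big\rfloor,\qquad L_i=\Big\lfloor\frac{n_i}{4}\Big\rfloor .$$

From $14\le q\le15\sqrt S$ we get $b_i\ge a_i\ge256$ and $4q^2\le L_i\le n_iq/16\le a_iq^2$. Also $L_i\le n\le2^S$, so Lemma 5 applies.

The core of the corresponding gadget has $2qa_i+L_i\le n_i/2$ vertices, and we place it at the end of $V_i$. As its pool we take the first $2qb_i\le N_i/2$ vertices of $V$, all of which precede the core. By Lemmas 5 and 6, the union of these gadgets requires, in expectation, at least

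$$\sum_{i\text{ large}}\frac{L_ia_ib_i}{192}=\Omega\Big(\sum_{i\text{ large}}\frac{n_i^2N_i}{S}\Big)$$

reads. The matching upper bound is the last assertion of Theorem 1. ∎

*Remark.* Theorems 2 and 3 remain true if the input also contains the adjacency matrix and the list of pairs of components joined by meta-arrows, sorted as in LR. Indeed, each entry of the former depends on at most one matrix entry, and the latter depends on none.

The superlinear lower bounds use graphs with more than $S$ vertices. They therefore do not constrain algorithms that keep a bit for every vertex or read back their output, as the procedure of LR does. For memory larger than polylogarithmic, we have determined the optimal number of reads in terms of $M$ and $w$, but not the optimal running time.

## REFERENCES

ABRAHAMSON, K. (1990): A time-space tradeoff for Boolean matrix multiplication. In: *Proceedings of the 31st Symposium on Foundations of Computer Science*, 412–419.

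ANDERSSON, S.A., MADIGAN, D., PERLMAN, M.D. (1997): A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics, 25*, 505–541.

BEAME, P., KORNERUP, N., WHITMEYER, M. (2024): Quantum time-space tradeoffs for matrix problems. arXiv:2401.05321.

BORODIN, A., COOK, S. (1982): A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing, 11*, 287–297.

CHICKERING, D.M. (1995): A transformational characterization of equivalent Bayesian network structures. In: *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 87–98.

COWELL, R.G., DAWID, A.P., LAURITZEN, S.L., SPIEGELHALTER, D.J. (1999): *Probabilistic Networks and Expert Systems*. Springer-Verlag, New York.

EDEN, T., ROSENBAUM, W. (2018): Lower bounds for approximating graph parameters via communication complexity. In: *Proceedings of APPROX/RANDOM 2018*.

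FRYDENBERG, M. (1990): The chain graph Markov property. *Scandinavian Journal of Statistics, 17*, 333–353.

KLAUCK, H., ŠPALEK, R., DE WOLF, R. (2007): Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM Journal on Computing, 36*, 1472–1493.

KRATSCH, D., SPINRAD, J. (2006): Between $O(nm)$ and $O(n^\alpha)$. *SIAM Journal on Computing, 36*, 310–325.

LA ROCCA, L., ROVERATO, A.: Efficient construction of $\mathcal{B}$-essential graphs. Cited as LR; for the journal version see doi:10.1007/s10260-007-0050-z.

McDIARMID, C. (1989): On the method of bounded differences. In: *Surveys in Combinatorics, 1989*. Cambridge University Press, 148–188.

PAGH, R., SILVESTRI, F. (2014): The input/output complexity of triangle enumeration. In: *Proceedings of the 33rd Symposium on Principles of Database Systems*. arXiv:1312.0723.

ROVERATO, A. (2005): A unified approach to the characterisation of equivalence classes of DAGs, chain graphs with no flags and chain graphs. *Scandinavian Journal of Statistics, 32*, 295–312.

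ROVERATO, A., LA ROCCA, L. (2004): On block ordering of variables in graphical modelling. *Research Report n. 29-04*, Department of Social, Cognitive and Quantitative Sciences, Reggio Emilia.

SLEATOR, D.D., TARJAN, R.E. (1983): A data structure for dynamic trees. *Journal of Computer and System Sciences, 26*, 362–391.

WIENÖBST, M., WEICHWALD, S., HENCKEL, L. (2025): Linear-time primitives for algorithm development in graphical causal inference. arXiv:2506.15758.
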